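# Optimality conditions and mesh refinement for programs with a continuum of vanishing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a program with finitely many vanishing constraints, a convex objective and affine constraint functions, every KKT point is a local minimizer. We study programs with one vanishing constraint at each point of a periodic design domain, where the constraint function depends on the design through a smoothing operator. Without any constraint qualification, local minimizers satisfy Fritz John conditions together with an additional equation, which prescribes the multiplier on the material boundary. At regular points we obtain second-order conditions with no gap.

Discretization loses the additional equation. In dimension at least two, consider a regular strict local minimizer that jumps at its boundary and satisfies a linear independence condition. The number of discrete local minimizers near it grows faster than every power of the inverse mesh size, and they accumulate at designs that are not local minimizers. The standard relaxation recovers the equation, at limits whose constraint function vanishes only on a null set, if the mesh size is of smaller order than the relaxation parameter. This condition on the mesh size is sharp.

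*Keywords:* vanishing constraints, first-order optimality conditions, second-order optimality conditions, discretization, relaxation

*MSC 2020:* 90C30, 90C33, 49K27, 49M25

## 1. Introduction

The subject of this paper is the optimization problem

$$
\begin{aligned}
\min\quad & J(u):=f(Ku)+\frac{\alpha}{2}\int_\Omega u^2\,dx\\
\text{s.t.}\quad & u\in U:=\{u\in L^\infty(\Omega)\mid 0\le u\le 1\},\\
& u(x)\,G(u)(x)\le 0\quad\text{for a.e. }x\in\Omega,
\end{aligned}\tag{1}
$$

where $\Omega=\mathbb R^d/\mathbb Z^d$, $\alpha>0$, and

$$G(u):=g(Ku),\qquad Ku:=\int_\Omega u(x)k(x)\,dx .$$

Here $Y$ is a Banach space and $k\in C^1(\Omega;Y)$. The maps $f$ and $g$ take values in $\mathbb R$ and $C^2(\Omega)$, respectively, and are twice continuously differentiable on an open set containing $K(U)$.

One may read $u$ as a material density and $G(u)\le0$ as a stress bound that applies only where material is present. For example, $K$ can be a smooth density filter [3], and $g$ can be computed from a uniformly elliptic cell problem whose coefficients depend smoothly on the filtered density.

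To discretize (1), divide $\Omega$ into $n^d$ cubes of side $1/n$ with centers $x_i$. Let $U_n$ consist of those $u\in U$ that take a constant value $u_i$ on each cube. For $\varepsilon\ge0$ consider

$$\min\ J(u)\quad\text{s.t.}\quad u\in U_n,\qquad u_i\,G(u)(x_i)\le\varepsilon\quad\forall\, i.\tag{2}$$

For $\varepsilon=0$ this is a *mathematical program with vanishing constraints* (MPVC) in the sense of Achtziger and Kanzow [1]. For $\varepsilon>0$ it is the usual relaxation, see [4], [15], [11].

The optimality theory of a single finite MPVC is well developed. Its KKT points are the *strongly stationary* points [1]. Hoheisel and Kanzow [10, Corollary 3.5] proved that such points are local minimizers when the objective is convex and the constraint functions are affine, although the feasible set is nonconvex. They also gave necessary and sufficient second-order conditions on one and the same cone. Later second-order results include [11], [8], [2], and a recent algorithm is given in [9]. Discretized control problems with vanishing constraints, and rounding methods for them, are studied in [14], [12].

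We ask whether these conditions identify the solutions of the underlying problem (1) as the mesh is refined. In general they do not, and neither does exact local minimality in (2). Our results are the following.

* Every local minimizer of (1) satisfies Fritz John conditions and an additional *balance equation* (Theorem 3.1). Where $\nabla G\neq0$, this equation says that the multiplier has surface density $\gamma/|\nabla G|$ on $\{G=0\}$, where $\gamma$ is the local gain from being allowed to place material. The KKT conditions only require the multiplier to be nonnegative.
* At regular points (Definition 4.1), an explicit quadratic form with a surface term gives necessary and sufficient second-order conditions on the same cone (Theorems 4.5 and 4.6).
* Let $d\ge2$ and $\varepsilon=0$. Near a regular strict local minimizer that jumps at its boundary and satisfies a linear independence condition, (2) has superpolynomially many local minimizers. They have uncountably many accumulation points that are not local minimizers of (1) (Theorem 5.1).
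* If $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$, then limits of KKT points of (2) satisfy the balance equation, provided that $\{G=0\}$ is a null set in the limit (Theorem 6.1). The condition $n\varepsilon_n\to\infty$ cannot be weakened (Example 6.2).

For a fixed MPVC, relaxation may lead to points that are not even strongly stationary. Under mesh refinement the comparison can be reversed. Corollary 6.3 gives a problem with convex objective and affine $G$ for which all relaxed KKT points converge to the global minimizer, whereas exact local minimizers need not.

Several ideas come from neighboring fields. The balance equation is a multidimensional relative of the Hamiltonian continuity condition in hybrid optimal control, and its proof follows the change of the independent variable used there [7]. Surface terms occur in second-order conditions for bang-bang and related problems [5], [18]. For optimal control of the obstacle problem, strong stationarity is known not to imply local optimality [6]. For discontinuous ordinary differential equations, Stewart and Anitescu [16] showed that correct derivatives require a step size small relative to the smoothing parameter; see also [13] for the resulting artificial minimizers. We are not aware of earlier versions of the above theorems for vanishing constraints.

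Section 2 contains definitions and a lemma on sublevel sets. Sections 3 and 4 treat first- and second-order conditions. Sections 5 and 6 deal with (2) for $\varepsilon=0$ and $\varepsilon>0$, respectively, and Section 7 contains final remarks.

We write $\|\cdot\|_p$ for the $L^p$-norm, $\sigma$ for surface measure, $1_E$ for an indicator function, and $\Pi$ for the projection of $\mathbb R$ onto $[0,1]$. The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. Local minimality in (1) refers to the $L^1$-norm. The letter $C$ denotes varying constants.

## 2. Preliminaries

Since $k$ is a uniform limit of step functions, $K\colon L^2(\Omega)\to Y$ is compact. Hence $G(U)$ is compact in $C^2(\Omega)$, and the feasible set of (1) is weakly compact in $L^2$. This set contains $0$, so (1) has a global minimizer.

For a feasible point $u^*$ put

$$y^*:=Ku^*,\quad G^*:=G(u^*),\quad E:=\{G^*\le0\},\quad \Gamma:=\{G^*=0\}.$$

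Given $\lambda\ge0$ and a finite measure $\mu\ge0$, define

$$q(x):=-\langle \lambda f'(y^*)+g'(y^*)^*\mu,\,k(x)\rangle,\qquad \gamma(x):=\max_{0\le v\le1}\Big(q(x)v-\frac{\lambda\alpha}{2}v^2\Big).\tag{3}$$

Then $q\in C^1(\Omega)$, and $\gamma\ge0$ is Lipschitz. If $\lambda>0$, then $\gamma\in C^1(\Omega)$.

**Definition 2.1.** A feasible point $u^*$ is *stationary* if there is $(\lambda,\mu)\ne0$ as above, with $\mu$ supported in $\Gamma$, such that

$$qu^*-\frac{\lambda\alpha}{2}(u^*)^2=\gamma\quad\text{a.e. on }E.\tag{4}$$

It is a *KKT point* if this holds with $\lambda=1$. It is *balanced* if (4) holds with multipliers that also satisfy

$$\int_E\operatorname{div}(\gamma V)\,dx=\int V\cdot\nabla G^*\,d\mu\qquad\forall\,V\in C^1(\Omega;\mathbb R^d).\tag{5}$$

Condition (4) is the formal counterpart of the finite-dimensional conditions, with $\mu$ in the role of the multiplier $\eta^G$ of [10]. Equation (5) has no counterpart there.

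We shall use the following continuity property. If $y_n\to y^*$, $\lambda_n\to\lambda$ and $\mu_n\to\mu$ weakly\*, then the functions $q_n$ formed from $(y_n,\lambda_n,\mu_n)$ by (3) converge to $q$ in $C^1$. Indeed, a bounded weakly\* convergent sequence in $Y^*$ converges uniformly on compact subsets of $Y$.

For functions $\omega$ with values in $\mathbb R$ or $Y$, write

$$I_\omega(G):=\int_{\{G\le0\}}\omega\,dx,\qquad S_G(\omega):=\int_{\{G=0\}}\frac{\omega}{|\nabla G|}\,d\sigma,\qquad N_G:=\frac{\nabla G}{|\nabla G|^2}.$$

The first derivative of $I_\omega$ is classical, see [17]. We also need the remainder.

**Lemma 2.2.** *Let $0$ be a regular value of $G^*\in C^2(\Omega)$. For all $G$ and $G+\eta$ in a small $C^2$-ball around $G^*$, the following statements hold.*

(a) *The set $\{|G|\le s\}$ has measure at most $Cs$ for all $s\geq 0$.*

(b) *If $\omega$ is Lipschitz, then*
$$\|I_\omega(G+\eta)-I_\omega(G)+S_G(\omega\eta)\|\le C\|\omega\|_{\rm Lip}\|\eta\|_{C^2}^2 .$$
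*The derivative $\eta\mapsto-S_G(\omega\eta)$ is Lipschitz in $G$ with constant $C\|\omega\|_{\rm Lip}$.*

(c) *If $\omega\in C^1(\Omega)$, then*
$$I_\omega(G^*+\eta)=I_\omega(G^*)-S_{G^*}(\omega\eta)+\tfrac12S_{G^*}\big(\operatorname{div}(\omega\eta^2N_{G^*})\big)+o(\|\eta\|_{C^2}^2).$$

*Proof.* On a small ball we have $|\nabla G|\ge c$ on $\{|G|\le c\}$ for some $c>0$. By the implicit function theorem, the level sets near level zero have uniformly bounded area, and $S_G(\omega)$ is continuous in $(G,\omega)\in C^2\times C^0$. The coarea formula gives (a).

Let $\omega\in C^1(\Omega)$ and $G_t:=G+t\eta$. Let $\Theta$ be a mollification of $1_{(-\infty,0]}$. Since $\Theta''(G_t)=N_{G_t}\cdot\nabla(\Theta'(G_t))$, integration by parts yields

$$\frac{d^2}{dt^2}\int\omega\,\Theta(G_t)\,dx=-\int\Theta'(G_t)\operatorname{div}(\omega\eta^2N_{G_t})\,dx .$$

Apply Taylor's formula and remove the mollification by means of the coarea formula. The result is

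$$I_\omega(G+\eta)-I_\omega(G)+S_G(\omega\eta)=\int_0^1(1-t)\,S_{G_t}\big(\operatorname{div}(\omega\eta^2N_{G_t})\big)\,dt .$$

This proves (c), because the functions $\eta/\|\eta\|_{C^2}$ lie in a compact subset of $C^1$. It also proves the estimate in (b), which extends to Lipschitz $\omega$ by approximation and to $Y$-valued $\omega$ by duality. For the last claim of (b), shrink the ball and apply the estimate to the three pairs among $G$, $G'$, $G'+\eta$, where $\|\eta\|_{C^2}=\|G-G'\|_{C^2}$. □

## 3. A first-order necessary optimality condition

The next theorem needs no constraint qualification and no assumption on $\Gamma$.

**Theorem 3.1.** *Every local minimizer of* (1) *is balanced.*

*Proof.* Let $u^*$ be a local minimizer. If $E=\emptyset$, take $(\lambda,\mu)=(1,0)$. Otherwise let $U_E$ be the set of all $v\in U$ that vanish outside $E$.

For $V$ small in $C^1$, the map $T:=\mathrm{id}+V$ is a diffeomorphism of $\Omega$. For $v\in U_E$, the design $u:=v\circ T^{-1}$ satisfies

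$$Ku=\int v\,(k\circ T)\det DT\,dx,\qquad \int u^2\,dx=\int v^2\det DT\,dx.\tag{6}$$

Put $\hat J(v,V):=J(u)$ and $\hat G(v,V):=(G(u)\circ T)|_E$. By (6), the map $(\hat J,\hat G)$ from $L^\infty\times C^1$ to $\mathbb R\times C(E)$ is differentiable at $(u^*,0)$. If $\hat G(v,V)\le0$, then $u$ is feasible, since it vanishes outside $T(E)$.

Consider directions $\xi=(v-u^*,V)$ with $v\in U_E$ and $V\in C^1$. No such direction satisfies both $\hat J'\xi<0$ and $G^*+\hat G'\xi<0$ on $E$. Otherwise $(u^*,0)+t\xi$ would give, for small $t>0$, feasible designs with smaller objective value that tend to $u^*$ in $L^1$.

We can therefore separate the convex set of all pairs $(\hat J'\xi,\,G^*+\hat G'\xi)$ from the open negative cone of $\mathbb R\times C(E)$. This gives a nonzero pair $\lambda\ge0$, $\mu\ge0$ with

$$\lambda\hat J'\xi+\int_E(G^*+\hat G'\xi)\,d\mu\ge0\quad\text{for all these }\xi .$$

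The choice $\xi=0$ shows that $\mu$ is supported in $\Gamma$. By (6) and (3), the inequality now reads

$$\int(\lambda\alpha u^*-q)(v-u^*)\,dx+\int\Big(\frac{\lambda\alpha}{2}(u^*)^2\operatorname{div}V-u^*\operatorname{div}(qV)\Big)dx+\int V\cdot\nabla G^*\,d\mu\ge0 .$$

Taking $V=0$ gives (4). It follows that $\nabla\gamma=u^*\nabla q$ a.e. on $E$; for $\lambda=0$ this uses $\nabla q=0$ a.e. on $\{q=0\}$. Hence the second integral equals $-\int_E\operatorname{div}(\gamma V)\,dx$. Taking $v=u^*$ and both signs of $V$ gives (5). □

**Corollary 3.2.** *Let $u^*$ be balanced.*

(a) *On the open set $\{\nabla G^*\ne0\}$ we have*
$$\mu=\frac{\gamma}{|\nabla G^*|}\,\sigma|_\Gamma .\tag{7}$$

(b) *Let $d=2$, and let $x_0\in\Gamma$ satisfy $\gamma(x_0)>0$ and $\nabla G^*(x_0)=0$. Then $1_E$ is a.e. constant near $x_0$. Thus, within $\{\gamma>0\}$, the essential boundary of $\{u^*>0\}$ is a relatively closed $C^2$-curve.*

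*Proof.* For (a), insert $V=\varphi N_{G^*}$ with $\varphi\in C_c^1(\{\nabla G^*\ne0\})$ into (5) and use the divergence theorem.

For (b), let $R:=\Gamma\cap\{\nabla G^*\ne0\}$, and let $L>0$ bound the Hessian of $G^*$. Since $\mu$ is finite, (7) provides a disc $D_r$ of radius $r$ around $x_0$ on which $\gamma$ is bounded away from zero and

$$L\int_{R\cap D_r}|\nabla G^*|^{-1}\,d\sigma<1.$$

Along a component of $R\cap D_r$, both $\log|\nabla G^*|$ and the argument of $\nabla G^*$ then vary by less than $1$. So the component is not a closed curve, has finite length, and cannot end at a critical point. It must reach $\partial D_r$.

If the component contains a point at distance $s$ from $x_0$, then its length is at least $r-s$, and $|\nabla G^*|\le eLs$ along it. Hence $(r-s)/(es)<1$, so $R$ does not meet $D_{r/4}$. Therefore the measure $\nabla G^*\mu$ vanishes in $D_{r/4}$.

Equation (5) extends to Lipschitz fields. Inserting $V=W/\gamma$ gives $\int_E\operatorname{div}W\,dx=0$ for all smooth $W$ supported in $D_{r/4}$, so $1_E$ is constant there. Finally, (4) shows that $\{u^*>0\}$ and $E$ agree a.e. in $\{\gamma>0\}$. □

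The following example shows that the sufficiency theorem of [10] fails for (1).

**Example 3.3.** Let $\alpha=1$, $Y=\mathbb R$, $k\equiv1$, $f(y)=-\frac58y$ and $g(y)=g_0+y$. Here $g_0\in C^2(\Omega)$ depends only on the first coordinate $x^1$. It equals $-2\operatorname{dist}(x^1,\mathbb Z)$ wherever this number lies in $[-0.9,-0.1]$. On the two remaining strips it lies above $-0.1$ and below $-0.9$, respectively. The objective is strictly convex and $G$ is affine.

For $y\in(\frac15,\frac5{13})$, the set $E_y:=\{g_0+y\le0\}$ has measure $1-y$. The design

$$u_y:=v\,1_{E_y},\qquad v:=\frac{y}{1-y},$$

is feasible. It is a KKT point with any multiplier of total mass $\frac58-v>0$. However,

$$\frac{d}{dy}J(u_y)=v+\frac{v^2}2-\frac58,$$

so $u_y$ is not a local minimizer unless $y=\frac13$. Formula (7) requires the total mass to be $v^2/2$, and thus selects exactly this value.

## 4. Second-order optimality conditions

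We first introduce the regularity assumption.

**Definition 4.1.** A feasible point $u^*$ is *regular* if $\nabla G^*\ne0$ on $\Gamma$, if $u^*$ agrees a.e. on $E$ with a continuous function $v^*$, and if the operator

$$Az:=z+S_{G^*}\big(v^*\,(g'(y^*)z)\,k\big)\tag{8}$$

is invertible on $Y$.

The continuity requirement holds at every KKT point, by (4). The operator $A-\mathrm{id}$ is compact, because it maps bounded sets into multiples of the closed absolutely convex hull of $k(\Omega)$. Thus the last requirement only excludes the eigenvalue $-1$ of a compact operator. We abbreviate $S:=S_{G^*}$, $N:=N_{G^*}$, $f':=f'(y^*)$ and $g':=g'(y^*)$.

**Lemma 4.2.** *At a regular balanced point we have $\lambda>0$. After normalizing $\lambda=1$, the multiplier satisfying* (4) *and* (5) *is unique.*

*Proof.* Put $\pi:=\lambda f'+(g')^*\mu$. By continuity, $\gamma=qv^*-\lambda\alpha (v^*)^2/2$ on $\Gamma$. Together with (7), this gives

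$$\langle\pi,Az\rangle=\lambda\Big(f'z-\frac\alpha2S\big((v^*)^2g'z\big)\Big)\qquad\forall\,z\in Y.$$

So $\lambda$ determines $\pi$, and then $q$, $\gamma$ and $\mu$. If $\lambda=0$, all of them vanish, which is excluded. □

In the rest of this section, $u^*$ is regular and balanced, and $\lambda=1$. We extend $v^*$ from $E$ to $\Omega$ by $v^*:=\Pi(q/\alpha)$. The critical cone is

$$\mathcal C(u^*):=\Big\{h\in L^2(\Omega)\ \Big|\ \begin{array}{l}h=0\text{ outside }E,\quad(\alpha v^*-q)h=0,\\ h\ge0\text{ on }\{v^*=0\},\quad h\le0\text{ on }\{v^*=1\}\end{array}\Big\}.$$

The relevant quadratic form is $Q(h):=\alpha\|h\|_2^2+b(A^{-1}Kh)$, where

$$b(z):=f''(y^*)(z,z)+\int g''(y^*)(z,z)\,d\mu-S\big(\operatorname{div}(\gamma\,(g'z)^2N)\big).\tag{9}$$

The last term of (9) comes from the motion of the material boundary. It remains even when $g$ is affine.

The next lemma constructs feasible designs near $u^*$.

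**Lemma 4.3.** *For every sufficiently small $r>0$ there is $\delta>0$ with the following property. If $v\in U$ and $\|v-v^*\|_\infty\le\delta$, then*
$$\Psi_v(y):=y-A^{-1}\big(y-I_{vk}(g(y))\big)$$
*is a contraction, with constant $\frac12$, of the closed ball $B$ of radius $r$ around $y^*$. Let $y[v]$ be its fixed point and $u[v]:=v\,1_{\{g(y[v])\le0\}}$. Then $u[v]$ is feasible, $Ku[v]=y[v]$, and*

$$\|y-y[v]\|\le C\|y-I_{vk}(g(y))\|\qquad\forall\,y\in B,\tag{10}$$

$$\|y[v]-y[v']\|+\|u[v]-u[v']\|_1\le C\|v-v'\|_1\tag{11}$$

*for any two such functions $v,v'$.*

*Proof.* By Lemma 2.2(b), $\Psi_{v^*}$ is continuously differentiable, fixes $y^*$, and has derivative zero there. By Lemma 2.2(a), $\Psi_v-\Psi_{v^*}$ has supremum norm and Lipschitz constant at most $C\delta$. This gives the contraction property and (10). The fixed point equation says that $Ku[v]=y[v]$, so $u[v]$ is feasible. Finally, (10) with $y=y[v']$ and Lemma 2.2(a) give (11). □

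**Lemma 4.4.** *For feasible $u$, put $z:=Ku-y^*$ and $h_u:=u-v^*1_{\{G(u)\le0\}}$. Then $(\alpha v^*-q)h_u\ge0$ and, as $z\to0$,*

$$J(u)-J(u^*)=\int(\alpha v^*-q)h_u\,dx+\frac\alpha2\|h_u\|_2^2+\frac12b(z)+o(\|z\|^2),\tag{12}$$

$$Az=Kh_u+O(\|z\|^2),\qquad\|u-u^*-h_u\|_1=O(\|z\|).\tag{13}$$

*Proof.* The sign property follows from $v^*=\Pi(q/\alpha)$. Let $\eta:=G(u)-G^*$, so that $\eta=g'z+O(\|z\|^2)$ in $C^2$. We have

$$z=Kh_u+I_{v^*k}(G^*+\eta)-I_{v^*k}(G^*),$$

and Lemma 2.2(a),(b) gives (13). Taylor's formula yields

$$f(Ku)-f(y^*)=-\int q(u-u^*)\,dx-\int\eta\,d\mu+\frac12f''(y^*)(z,z)+\frac12\int g''(y^*)(z,z)\,d\mu+o(\|z\|^2).$$

Since $u$ vanishes where $G(u)>0$, we also have the identity

$$\int\Big(\frac\alpha2u^2-qu\Big)dx=-I_\gamma(G^*+\eta)+\int(\alpha v^*-q)h_u\,dx+\frac\alpha2\|h_u\|_2^2 .$$

For $u=u^*$, its right-hand side is $-I_\gamma(G^*)$. Combine these formulas and expand $I_\gamma$ by Lemma 2.2(c). The first-order terms $S(\gamma\eta)$ and $-\int\eta\,d\mu$ cancel by (7), and (12) follows. □

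We now study the inequality

$$J(u)\ge J(u^*)+c\,\|u-u^*\|_1^2\quad\text{for all feasible }u\text{ near }u^*.\tag{14}$$

**Theorem 4.5.** *Let $u^*$ be a regular local minimizer of* (1). *Then $Q\ge0$ on $\mathcal C(u^*)$. More generally, if* (14) *holds with $c\ge0$, then $Q(h)\ge2c\|h\|_1^2$ for all $h\in\mathcal C(u^*)$.*

*Proof.* By Theorem 3.1, $u^*$ is balanced. Every $h\in\mathcal C(u^*)$ is the $L^2$-limit of its restrictions to the sets where $|h|\le j$ and $v^*\in\{0,1\}\cup[1/j,1-1/j]$. We may therefore assume that $h$ is bounded and that $v^*+th\in U$ for small $t>0$.

Put $u_t:=u[v^*+th]$. By (11), $Ku_t-y^*=O(t)$. Moreover, $h_{u_t}/t=h\,1_{\{G(u_t)\le0\}}\to h$ in $L^2$. Lemma 4.4 gives

$$J(u_t)-J(u^*)=\tfrac12t^2Q(h)+o(t^2).$$

Integration over $E\cap\{G(u_t)\le0\}$ shows that $\|u_t-u^*\|_1\ge t\|h\|_1+o(t)$. The assertion follows from (14). □

**Theorem 4.6.** *Let $u^*$ be regular and balanced, and let $Q(h)>0$ for all $h\in\mathcal C(u^*)\setminus\{0\}$. Then* (14) *holds with some $c>0$.*

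*Proof.* Otherwise there are feasible $u^j\to u^*$ with $J(u^j)-J(u^*)<\|u^j-u^*\|_1^2/j$. Put $z_j:=Ku^j-y^*$ and $t_j:=\|h_{u^j}\|_2$. By (13),

$$\|z_j\|+\|u^j-u^*\|_1\le Ct_j,\qquad 0<t_j\to0 .$$

Along a subsequence, $h_{u^j}/t_j$ converges weakly in $L^2$ to some $h$ with $\|h\|_2\le1$, and then $z_j/t_j\to A^{-1}Kh$. The limit $h$ vanishes outside $E$, satisfies the sign conditions of $\mathcal C(u^*)$, and has $(\alpha v^*-q)h\ge0$.

Dividing (12) by $t_j$ gives $\int(\alpha v^*-q)h\,dx\le0$, so $h\in\mathcal C(u^*)$. Dividing (12) by $t_j^2$ and dropping its nonnegative first term gives $\alpha+b(A^{-1}Kh)\le0$. Hence $h\ne0$ and $Q(h)\le0$, a contradiction. □

## 5. Local minimizers of the discretized programs

In this section $\varepsilon=0$. Let $u^*$ be regular, and let $\Omega_0:=\{G^*<0,\ 0<v^*<1\}$ be the open set where no constraint is active. We say that *LICQ* holds at $u^*$ if $\nu=0$ is the only finite signed measure on $\Gamma$ such that

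$$\langle (g')^*\nu,k(x)\rangle=0\qquad\forall\,x\in\Omega_0.\tag{15}$$

This is the analogue of MPVC-LICQ from [10].

**Theorem 5.1.** *Let $d\ge2$. Let $u^*$ be a regular strict local minimizer of* (1) *at which LICQ holds, with $\Gamma\ne\emptyset$ and $v^*>0$ on $\Gamma$. For every $L^1$-neighborhood $W$ of $u^*$, the following statements hold for* (2) *with $\varepsilon=0$.*

(a) *The number of strongly stationary local minimizers of* (2) *in $W$ grows faster than every power of $n$.*

(b) *Uncountably many points of $W$ are $L^1$-limits of such minimizers along sequences $n_j\to\infty$, but are not local minimizers of* (1).

The idea is to add to the objective a reward for the volume of $\{G\le0\}$. This changes the balance equation. After discretization, however, the reward is locally constant on the feasible set near the points we construct, so it does not affect their local minimality.

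*Proof.* We may assume that $W$ is closed. Fix $m\in\mathbb N$.

*Step 1: a family of feasible variations.* By LICQ and the Hahn–Banach theorem, the functions $(g'Kh)|_\Gamma$ with $h\in C_c^1(\Omega_0)$ are dense in the infinite-dimensional space $C(\Gamma)$. Choose $h_1,\dots,h_m$ whose images are linearly independent.

The functions $\eta_j:=(g'A^{-1}Kh_j)|_\Gamma$ are also independent, because $(g'z)|_\Gamma=0$ implies $Az=z$. Since the nonnegative functions span $C^1(\Omega)$, there are nonnegative $w_1,\dots,w_m\in C^1(\Omega)$ such that the matrix $(S(w_l\eta_j))_{l,j}$ is nonsingular. With $w=(w_1,\dots,w_m)$, put

$$M(y):=I_w(g(y)),\qquad M_n(y):=n^{-d}\sum_{i:\ g(y)(x_i)\le0}w(x_i).$$

By Lemma 2.2(a), $|M_n-M|\le C/n$ near $y^*$.

If $u$ is feasible, $J(u)\le J(u^*)$ and $Ku$ is near $y^*$, then Lemma 4.4 gives $\|u-u^*\|_1\le C\|Ku-y^*\|$. We can therefore choose $r$, and then $\delta$, in Lemma 4.3 so small that:

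* $u^*$ is the only feasible point with $Ku\in B$ and $J(u)\le J(u^*)$;
* on the supports of the $h_j$, we have $\delta<v^*<1-\delta$ and $g(y)<0$ for all $y\in B$;
* all points $y[v]$ lie within $r/2$ of $y^*$.

Put $\Lambda:=2+\|\nabla q\|_\infty/\alpha$. Let $\mathcal V$ be the set of $\Lambda$-Lipschitz functions $v\in U$ with $\|v-v^*\|_\infty\le\delta$. Define $\mathcal V_0$ in the same way with $\Lambda-1$ and $\delta/2$. There is $s_0>0$ such that

$$v_s:=v+\sum_js_jh_j\in\mathcal V\qquad\text{for all }v\in\mathcal V_0,\ |s|\le s_0 .$$

For these $v$ and $s$, we have

$$y[v_s]=I_{vk}(g(y[v_s]))+\sum_js_jKh_j,$$

$$J(u[v_s])=f(y[v_s])+\frac\alpha2I_{v^2}(g(y[v_s]))+\frac\alpha2\int(v_s^2-v^2)\,dx .$$

Let $A_v$ be the operator (8) formed at $u[v]$. By Lemma 2.2(b), it is close to $A$ when $r$ and $\delta$ are small. That lemma and (11) give

$$y[v_s]=y[v]+\sum_js_jA_v^{-1}Kh_j+O(|s|^2).$$

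Consequently there are a vector $a_v$ and a matrix $D_v$ such that, uniformly in $v\in\mathcal V_0$,

$$J(u[v_s])=J(u[v])+a_v\cdot s+O(|s|^2),\qquad M(y[v_s])=M(y[v])+D_vs+O(|s|^2).\tag{16}$$

For small $r$ and $\delta$, the matrix $D_v$ is close to $-(S(w_l\eta_j))$, so its inverse is uniformly bounded. Define $T(v):=(D_v^T)^{-1}a_v$.

The formulas for $a_v$ and $D_v$ involve $v$ only on $\{g(y[v])\le0\}$, where it is the continuous representative of $u[v]$. Hence $T(v)$ is determined by $u[v]$.

*Step 2: an auxiliary problem.* For $t\in[0,1]^m$ consider

$$\min\ J(u)-t\cdot M_n(Ku)\quad\text{s.t.}\quad u\text{ feasible for (2)},\ Ku\in B.\tag{17}$$

Its feasible set is compact, and its objective is lower semicontinuous because $t\cdot w\ge0$. We claim that, for large $n$, it has a solution and its optimal value is at most

$$J(u[v])-t\cdot M(y[v])+C/n\qquad\forall\,v\in\mathcal V.\tag{18}$$

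For $v\in\mathcal V$ and $y\in B$, define $u^y\in U_n$ by $u_i^y:=v(x_i)\,\Pi(-n\,g(y)(x_i))$. Lemma 2.2(a) gives $\|u^y-v1_{\{g(y)\le0\}}\|_1\le C/n$. Thus the continuous compact map

$$y\mapsto A^{-1}\big((A-\mathrm{id})y+Ku^y\big)$$

differs from $\Psi_v$ by at most $C/n$. It therefore maps the ball of radius $2C/n$ around $y[v]$ into itself. By Schauder's theorem, this ball contains a point $y$ with $Ku^y=y$. Then $u^y$ is feasible for (17) and $\|u^y-u[v]\|_1\le C/n$, which proves the claim.

*Step 3: solutions of (17) are local minimizers of (2).* Consider any sequences $n\to\infty$ and $t_n\to0$, with solutions $u^n$ of (17). Every weak accumulation point is feasible for (1). By (18) with $v=v^*$, we have $\limsup J(u^n)\le J(u^*)$. The choice of $B$ shows that $u^n\to u^*$ weakly. Since $\alpha>0$, the $L^2$-norms converge as well, so the convergence is strong.

Let $\mathcal I_n:=\{i\mid G(u^n)(x_i)\le0\}$. For large $n$, the point $u^n$ locally minimizes $J$ on the set

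$$\{u\in U_n\mid u_i=0\ (i\notin\mathcal I_n),\ G(u)(x_i)\le0\ (i\in\mathcal I_n)\},$$

because $M_n(Ku)\ge M_n(Ku^n)$ there. The Fritz John conditions give $\lambda_n\ge0$ and a measure $\mu_n\ge0$, carried by the nodes where $G(u^n)=0$, with $\lambda_n+\mu_n(\Omega)=1$. For $i\in\mathcal I_n$, the value $u^n_i$ maximizes $q_{n,i}v-\lambda_n\alpha v^2/2$ over $[0,1]$, where $q_{n,i}$ is the mean of $q_n$ over the $i$-th cube.

Let $(\tilde\lambda,\tilde\mu)\ne0$ be an accumulation point of the multipliers, with associated function $\tilde q$. Then $\tilde\mu$ is supported in $\Gamma$, and $\tilde q=\tilde\lambda\alpha v^*=\tilde\lambda q$ on $\Omega_0$. LICQ gives $\tilde\mu=\tilde\lambda\mu$, and hence $\tilde\lambda>0$. It follows that $q_n/\lambda_n\to q$ in $C^1$. So $\Pi(q_n/(\lambda_n\alpha))$ tends uniformly to $v^*$ and belongs to $\mathcal V_0$ for large $n$.

The sequences were arbitrary, and $v^*>0$ on $\Gamma$. Hence there are $\tau\in(0,1]$ and $n_0$ such that, for $n\ge n_0$ and $t\in[0,\tau]^m$, every solution $u$ of (17) has the following properties:

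(i) $u\in W$, $Ku$ lies in the interior of $B$, and the above Fritz John conditions hold with $\lambda_n>0$;

(ii) $u_i>0$ whenever $G(u)(x_i)=0$;

(iii) there is $v\in\mathcal V_0$ with $|u_i-v(x_i)|\le\Lambda\sqrt d/n$ whenever $G(u)(x_i)\le0$.

By (ii), the index set $\{i\mid G(u')(x_i)\le0\}$ is the same for all feasible points $u'$ of (2) near $u$. Thus $M_n(Ku')$ is constant there, and $u$ is a local minimizer of (2). By (i) and (ii), it is strongly stationary.

*Step 4: recovering $t$.* Let $u$ and $v$ be as in (iii). Lemma 2.2(a) gives $\|u-v1_{\{G(u)\le0\}}\|_1\le C/n$. By (10), it follows that $\|Ku-y[v]\|+\|u-u[v]\|_1\le C/n$. Comparison with (18) yields

$$J(u[v])-t\cdot M(y[v])\le J(u[v_s])-t\cdot M(y[v_s])+C/n\qquad\forall\,|s|\le s_0.\tag{19}$$

By (16), this implies $(a_v-D_v^Tt)\cdot s\ge-C|s|^2-C/n$. Taking $|s|=n^{-1/2}$ gives, for large $n$,

$$|t-T(v)|\le Cn^{-1/2}.$$

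Choose one $v$ for each $u$ that occurs. Then the cube $[0,\tau]^m$ is covered by balls of radius $Cn^{-1/2}$, one for each local minimizer obtained. Their number is therefore at least $c\,n^{m/2}$ with $c>0$. Since $m$ was arbitrary, (a) follows.

For (b), fix $t\in[0,\tau]^m\setminus\{0\}$ and let $n\to\infty$. By the Arzelà–Ascoli theorem, the functions from (iii) converge uniformly along a subsequence to some $v\in\mathcal V_0$. By (11), the corresponding local minimizers converge to $u[v]$, and (19) holds in the limit without the term $C/n$.

Thus $T(v)=t$, and in particular $a_v\ne0$. By (16) and (11), $u[v]$ is not a local minimizer of (1). Since $u[v]$ determines $T(v)$, different values of $t$ give different limits. □

## 6. KKT points of the relaxed programs

We now show that relaxation restores the balance equation if the mesh resolves the transition layer. No constraint qualification and no bound on the multipliers are assumed.

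**Theorem 6.1.** *Let $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$, and let $u^n$ be KKT points of* (2) *with $\varepsilon=\varepsilon_n$. Then every weak $L^2$-accumulation point $u^*$ is feasible for* (1). *If its set $\Gamma$ has Lebesgue measure zero, then $u^*$ is balanced.*

*Proof.* Pass to a subsequence converging weakly to $u^*$. Then $G(u^n)\to G^*$ in $C^2$, which gives feasibility. Assume now that $\Gamma$ is a null set. We drop the index $n$ from $\varepsilon_n$ and from nodal values, and write $G_i:=G(u^n)(x_i)$.

Let $\lambda_n>0$ be the multiplier of the objective, and let $n^{-d}\beta_i\ge0$ be that of the $i$-th product constraint. Put

$$p_i:=\beta_iu_i,\qquad\mu_n:=n^{-d}\sum_ip_i\delta_{x_i},$$

and scale the multipliers so that $\lambda_n+\mu_n(\Omega)=1$. Along a further subsequence, $(\lambda_n,\mu_n)\to(\lambda,\mu)\ne0$ and $q_n\to q$ in $C^1$.

Let $q_i$ be the mean of $q_n$ over the $i$-th cube. The KKT conditions say that $q_i-\lambda_n\alpha u_i-\beta_iG_i$ is normal to $[0,1]$ at $u_i$, and that $\beta_i(u_iG_i-\varepsilon)=0$. Define

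$$c(s):=\frac{\varepsilon}{\max\{s,\varepsilon\}},\qquad\Phi(a,s):=\int_0^{c(s)}(a-\lambda_n\alpha v)_+\,dv,\qquad\psi(a,s):=\Big(a-\frac{\lambda_n\alpha\varepsilon}{s}\Big)_+\frac{\varepsilon}{s^2}\,1_{\{s>\varepsilon\}} .$$

Then $\partial_s\Phi=-\psi$ a.e., and $u_i$ maximizes $q_iv-\lambda_n\alpha v^2/2$ over $[0,c(G_i)]$. Let $L\ge\alpha+|q_i|$ for all $i$ and $n$. The KKT conditions give

$$p_i=\psi(q_i,G_i)\ \text{ if }G_i\ne\varepsilon,\qquad 0\le p_i\le L/\varepsilon\ \text{ for all }i.\tag{20}$$

By (20), $p_i\to0$ uniformly on compact subsets of $\Omega\setminus\Gamma$, so $\mu$ is supported in $\Gamma$. On compact subsets of $\{G^*<0\}$ we eventually have $c(G_i)=1$. By concavity, the maximizing property passes to the weak limit, and (4) follows.

To prove (5), we establish a discrete chain rule. Fix a coordinate vector $e$, and let $i^\pm$ denote the nodes $x_i\pm e/n$. Consider the nondecreasing function

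$$\chi(s):=\begin{cases}0,&s<\varepsilon,\\ L/\varepsilon,&s=\varepsilon,\\ (L/\varepsilon)(3-\varepsilon^2/s^2),&s>\varepsilon.\end{cases}$$

We have $0\le\psi(q_i,\cdot)\le L/\varepsilon$, and $|\partial_s\psi(q_i,s)|\le2L\varepsilon/s^3=\chi'(s)$ for a.e. $s>\varepsilon$. With (20), this shows that

$$|p_i-\psi(q_i,s)|\le|\chi(G_{i^+})-\chi(G_i)|$$

for all $s$ strictly between $G_i$ and $G_{i^+}$. Hence the errors

$$e_i:=\Phi(q_i,G_{i^+})-\Phi(q_i,G_i)+p_i(G_{i^+}-G_i)$$

satisfy $|e_i|\le(G_{i^+}-G_i)(\chi(G_{i^+})-\chi(G_i))$. Summation by parts gives

$$n^{1-d}\sum_i|e_i|\le-n^{1-d}\sum_i\chi(G_i)\,(G_{i^+}-2G_i+G_{i^-})\le\frac{C}{n\varepsilon}\to0.\tag{21}$$

Put $\Phi_i:=\Phi(q_i,G_i)$ and $r_i:=n\big(\Phi(q_{i^+},G_{i^+})-\Phi(q_i,G_{i^+})\big)$. Then

$$n(\Phi_{i^+}-\Phi_i)=r_i-p_i\,n(G_{i^+}-G_i)+ne_i.\tag{22}$$

Viewed as step functions, the $\Phi_i$ are bounded and converge a.e. to $\gamma1_E$. The $r_i$ are bounded because $\Phi(\cdot,s)$ is $c(s)$-Lipschitz, and for the same reason they tend to zero on $\{G^*>0\}$. On compact subsets of $\{G^*<0\}$, they are difference quotients of functions that converge uniformly to $\gamma$. Since $\Gamma$ is null, they converge weakly to $1_E\,\partial_e\gamma$.

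Multiply (22) by $n^{-d}\varphi(x_i)$ with $\varphi\in C^1(\Omega)$, sum over $i$, and sum by parts on the left. By (21), the limit is

$$-\int_E\gamma\,\partial_e\varphi\,dx=\int_E\varphi\,\partial_e\gamma\,dx-\int\varphi\,\partial_eG^*\,d\mu .$$

This is (5) for $V=\varphi e$, and the general case follows by linearity. □

If $\Gamma$ is null and $\lambda>0$, the convergence along the subsequence in this proof is strong in $L^1$. Indeed, $u_i=\min\{\Pi(q_i/(\lambda_n\alpha)),c(G_i)\}$ then converges a.e.

**Example 6.2.** We return to Example 3.3, with first node coordinates $(l+\frac12)/n$. In its linear range, $-g_0$ takes the values $(2l+1)/n$, each on a fraction $2/n$ of the nodes.

First let $\varepsilon=0$ and $y\in(\frac15,\frac5{13})$. Choose $y_n\to y$ of the form $(2l+1)/n$, and spread the mass $y_n$ with constant density $v_n$ over the cubes with $g_0(x_i)+y_n\le0$. For large $n$, this design is strongly stationary with multiplier mass $\frac58-v_n>0$. By [10, Corollary 3.5], it is a local minimizer. Thus every $u_y$ is a limit of local minimizers of (2).

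Now let $\varepsilon_n>0$, and suppose that $\kappa_n:=n\varepsilon_n\to\kappa<\infty$ along a subsequence. For $y$ near $\frac13$ and large $n$, define $a_n(y)\in(0,1)$ by

$$n^{-d}\sum_i\min\{a_n(y),\,c(g_0(x_i)+y)\}=y.$$

The functions $a_n$ are continuous and tend uniformly to $y/(1-y)$. The design whose values are the summands is a KKT point of (2) if

$$a_n(y)+n^{-d}\sum_i\psi\big(a_n(y),g_0(x_i)+y\big)=\tfrac58.\tag{23}$$

The second term in (23) equals $P(a_n(y),\kappa_n,ny)+O(\varepsilon_n)$, where

$$P(a,\kappa,\vartheta):=2\sum_{s\in\vartheta+1+2\mathbb Z,\ s>0}\Big(a-\frac\kappa s\Big)_+\frac{\kappa}{s^2}.$$

Suppose that $\kappa>0$. Then $P$ is continuous and $2$-periodic in $\vartheta$, with mean $a^2/2$. It is not constant, because its derivative jumps when some $s$ passes $\kappa/a$. So $\frac12+P(\frac12,\kappa,\cdot)$ takes values on both sides of $\frac58$.

Suppose instead that $\kappa=0$. Then, uniformly for $a$ near $\frac12$, we have $P(a,\kappa_n,0)\to0$ and $P(a,\kappa_n,4\kappa_n-1)\to\infty$.

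In both cases, for every $y_0$ near $\frac13$ and all large $n$ in the subsequence, the intermediate value theorem gives a solution of (23) in $[y_0,y_0+2/n]$. The corresponding KKT points converge to $u_{y_0}$, which is not balanced if $y_0\ne\frac13$. Hence the conclusion of Theorem 6.1 fails for this example whenever $n\varepsilon_n\not\to\infty$.

We finally apply Theorems 5.1 and 6.1 to one and the same problem with strictly convex objective and affine $G$.

**Corollary 6.3.** *Let $d\ge2$, let $\rho$ be the heat kernel of $\Omega$ at a fixed positive time, and let*
$$J(u)=\frac12\int(u^2-u)\,dx,\qquad G(u)=\cos(2\pi x^1)+\theta\,\rho*u .$$
*For every sufficiently small $\theta\ne0$, the following statements hold.*

(a) *Problem* (1) *has exactly one local minimizer $u^*$.*

(b) *For $\varepsilon=0$, the number of local minimizers of* (2) *grows faster than every power of $n$, and they have uncountably many accumulation points.*

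(c) *If $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$, then every sequence of KKT points of* (2) *converges to $u^*$ in $L^1$.*

*Proof.* Take $\alpha=1$, $Y=C^2(\Omega)$, $k(x)=\rho(\cdot-x)$ and $f(y)=-\frac12\int y\,dx$. For small $\theta$, all functions $G(u)$ lie in the ball of Lemma 2.2 around $\cos(2\pi x^1)$.

At a balanced point we have $q=\lambda/2-\theta\rho*\mu$. Since $\gamma\le|q|$, formula (7) gives $\mu(\Omega)\le C(\lambda+|\theta|\mu(\Omega))$. For small $\theta$ this forces $\lambda>0$. With $\lambda=1$, we obtain $\|q-\frac12\|_{C^1}\le C|\theta|$, and therefore $\gamma=q^2/2$ and $u=q1_{\{G\le0\}}$. Thus $(G,q)$ is a fixed point of

$$(G,q)\mapsto\Big(\cos(2\pi x^1)+\theta I_{qk}(G),\ \ \frac12-\frac\theta2S_G(q^2k)\Big).$$

By Lemma 2.2(b), this map has Lipschitz constant $C|\theta|$ on a fixed neighborhood of $(\cos(2\pi x^1),\frac12)$ in $C^2\times C^1$. Hence there is at most one balanced point. A global minimizer exists, so Theorem 3.1 gives (a), and this minimizer is strict. Theorem 6.1 and the remark after its proof give (c).

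The point $u^*$ is regular because $A=\mathrm{id}+O(\theta)$. Moreover, $\Gamma\ne\emptyset$ and $0<v^*<1$. If $\nu$ satisfies (15), then the real analytic function $\rho*\nu$ vanishes on a nonempty open set, and hence everywhere. No Fourier coefficient of $\rho$ is zero, so $\nu=0$. Thus LICQ holds, and Theorem 5.1 gives (b). □

## 7. Final remarks

For problem (1), the first-order system contains an equation that the finite-dimensional theory lacks. With this equation, second-order conditions without a gap hold at regular points. Exact local minimization of the discretized programs does not enforce the equation. Relaxation with $n\varepsilon_n\to\infty$ does, at every limit for which $\Gamma$ is a null set.

Our proofs use that $K$ is smoothing and that $\Omega$ has no boundary. They do not cover stress constraints without a filter, where the constraint function may itself jump across the material boundary. We also have not determined exactly which KKT points of (1) are limits of discrete local minimizers.
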